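\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tran}{^{\mathsf T}}
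\newcommand{\dif}{\mathrm{d}}
\newcommand{\epsloc}{\epsilon_{\mathrm{loc}}}
\newcommand{\rloc}{r_{\mathrm{loc}}}
\newcommand{\Eloc}{\cE_{\mathrm{loc}}}
\newcommand{\Eopt}{\cE_{\mathrm{opt}}}

\title{\textbf{Variance-sensitive Thompson sampling\\for generalised linear bandits, simplified}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the variance-sensitive regret bound of Perneczky, Abeille and Janz for Thompson sampling in generalised linear bandits. After the warm-up and a short delay, each round is charged to an optimistic round that has already been played, and no round is charged more than four times. This replaces the Gaussian Poincar\'e inequality and all of the martingale concentration in the regret analysis. The algorithm and assumptions are unchanged, and the bound is slightly stronger.
\end{abstract}

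\section{Introduction}

Thompson sampling explores by acting greedily with respect to a randomly drawn model \citep{thompson1933likelihood}. When that model is optimistic, the regret of the round is bounded just as for an upper confidence bound algorithm \citep{abbasi2011improved}. The difficulty lies in the other rounds. The usual treatment bounds their regret by the conditional expectation of a confidence width, and then uses martingale concentration to return to the widths actually observed \citep{agrawal2013thompson,abeille2017linear,janz2024ensemble}. That last step remains even in the work of \citet{kitamura2026absolute}, who modify the algorithm to make its analysis easier.

This note concerns generalised linear bandits \citep{filippi2010parametric}, where the regret should scale with the standard deviation of the reward of the optimal arm. Bounds of this kind were stated for randomised algorithms by \citet{faury2022jointly} and \citet{janz2024evill}. \citet{perneczky2026variance} pointed out that both arguments are flawed, and gave the only correct proof for Thompson sampling that we know of. Drawing on \citet{abeille2025randomised}, they bound the expected shortfall in optimism by a standard deviation, using Cantelli's inequality. They control that standard deviation with the Gaussian Poincar\'e inequality and the theorems of Rademacher and Danskin, and then remove the expectations with the Azuma--Hoeffding and Freedman inequalities.

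We prove their theorem without any of these tools. The regret of a round is controlled by its own width and the width of \emph{any} optimistic round played so far. We pair the $m$th round after the warm-up with the $\lceil m/4\rceil$th optimistic round. Hoeffding's inequality for independent coin tosses shows that this partner arrives in time for all but the first $O(\log(1/\delta))$ values of $m$, where $\delta$ is the failure probability. Each partner is used at most four times, so the regret is bounded by a multiple of the sum of the observed widths.

The comparison of two rounds is due to \citet{abeille2017linear}, and appears in the informal sketch in their Section~4. There, each optimistic width is weighted by the random time between consecutive optimistic rounds; their formal proof goes through conditional expectations instead. Our contribution is the pairing, which replaces those random weights by the constant four. The remaining ingredients are standard. Optimism is tested along the optimal arm, as in \citet{agrawal2013thompson}, and the warm-up is handled by a condensed form of the localisation argument of \citet{perneczky2026variance}. We prove all of these steps in full, quoting only Hoeffding's inequality and a chi-squared tail bound.

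\section{Problem setting}

The model and notation are those of \citet{perneczky2026variance}. We write $\norm{x}_A^2=x\tran Ax$, and use $\wedge$ and $\vee$ for minimum and maximum.

\paragraph{Natural exponential family.}
Take a non-degenerate distribution $Q$ on $\R$ for which $\psi_Q(u)=\log\int e^{uy}Q(\dif y)$ is finite on an open interval $\cU$. For $u\in\cU$, the tilted law $P_u(\dif y)=e^{uy-\psi_Q(u)}Q(\dif y)$ has mean $\mu(u)=\psi_Q'(u)$ and variance $\nu(u)=\mu'(u)>0$.

\paragraph{Bandit environment.}
The arms form a compact subset $\cX$ of the Euclidean unit ball of $\R^d$. The unknown parameter satisfies $\norm{\theta_\star}_2\le b$, where $b>0$ and $[-b,b]\subset\cU$. Playing $X_t\in\cX$ in round $t$ returns a reward $Y_t\sim P_{\ip{X_t}{\theta_\star}}$. Let $x_\star$ maximise $\ip{x}{\theta_\star}$ over $\cX$, and put $u_\star=\ip{x_\star}{\theta_\star}$ and $\nu_\star=\nu(u_\star)$. The regret over $n$ rounds is
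\[
  R_n=\sum_{t=1}^n\bigl(\mu(u_\star)-\mu(\ip{X_t}{\theta_\star})\bigr).
\]
Each summand is at most $\Delta=\mu(b)-\mu(-b)$.

\paragraph{Problem-specific quantities.}
Choose $B>b$ with $[-B,B]\subset\cU$, and set
\[
  M=\sup_{|u|\le B}\frac{|\nu'(u)|}{\nu(u)},\qquad
  L=1\vee\sup_{|u|\le B}\nu(u),\qquad
  \kappa=1\vee\sup_{|u|\le B}\frac1{\nu(u)}.
\]
Thus $\log\nu$ is $M$-Lipschitz on $[-B,B]$, that is,
\begin{equation}\label{eq:sc}
  \nu(u)\le e^{M|u-v|}\nu(v)\qquad\text{for all }u,v\in[-B,B].
\end{equation}

\section{Algorithm and main result}

\paragraph{Confidence sequence.}
Throughout, $n\ge1$, $\delta\in(0,1/4)$ and $\lambda\ge1$ are fixed. Let $\cF_t=\sigma(X_1,Y_1,\dots,X_t,Y_t)$ and
\[
  H_t^\star=\lambda I+\sum_{s=1}^t\nu(\ip{X_s}{\theta_\star})X_sX_s\tran.
\]

\begin{assumption}[Confidence sequence]\label{ass:cs}
The learner has $(\cF_t)$-adapted estimates $\hat\theta_t\in\R^d$ and positive, nondecreasing, $(\cF_t)$-adapted radii $\beta_t^\delta$. The radii are almost surely bounded by deterministic numbers $\bar\beta_t^\delta$, and the event
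\[
  \cE^\star=\bigl\{\norm{\hat\theta_{t-1}-\theta_\star}_{H_{t-1}^\star}\le\beta_{t-1}^\delta\text{ for all }1\le t\le n\bigr\}
\]
has probability at least $1-\delta$.
\end{assumption}

\paragraph{Algorithm.}
There are two phases, with parameters $\epsilon>0$ and $\gamma>0$ respectively.
\begin{enumerate}
\item \emph{Warm-up.} Let $V_t=\lambda I+\sum_{s\le t}X_sX_s\tran$, and play $X_{t+1}\in\argmax_{x\in\cX}\norm{x}_{V_t^{-1}}$, breaking ties deterministically. Stop at the first $t\ge0$ for which $\max_{x\in\cX}\norm{x}_{V_t^{-1}}^2\le\epsilon$ or $t=n$. Call this deterministic time $\tau$, and let $G_\tau=\lambda I+\kappa^{-1}\sum_{s\le\tau}X_sX_s\tran$.
\item \emph{Thompson sampling.} In each round $t=\tau+1,\dots,n$, draw $\eta_t\sim\cN(0,I_d)$ independently of the past, and let
\[
  \theta_t=\hat\theta_{t-1}+\gamma\beta_{t-1}^\delta G_{t-1}^{-1/2}\eta_t,\qquad
  X_t\in\argmax_{x\in\cX}\ip{x}{\theta_t},\qquad
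  G_t=G_{t-1}+\tilde\nu_tX_tX_t\tran.
\]
Here $\tilde\nu_t$ is the value of $\nu$ at the point of $[-B,B]$ nearest to $\ip{X_t}{\hat\theta_{t-1}}$.
\end{enumerate}

\paragraph{Main result.}
With the convention $1/0=\infty$, define
\[
  \rloc=\frac{B-b}{2}\wedge\frac1M,\qquad
  \Gamma_\delta=\sqrt d+\sqrt{2\log(n/\delta)},\qquad
  \ell_n=\log\Bigl(1+\frac{nL}{\lambda d}\Bigr).
\]

\begin{theorem}[Regret bound]\label{thm:main}
Under Assumption~\ref{ass:cs}, run the algorithm with $\gamma=4$ and with $\epsilon$ equal to
\[
  \epsloc=\frac1{\kappa L}\wedge\frac{\rloc^2}{64\kappa(\bar\beta_{n-1}^\delta)^2\Gamma_\delta^2}.
\]
Then $\tau\le\frac{4d}{\epsloc}\log\bigl(1+\frac{4}{\epsloc\lambda}\bigr)$ and, with probability at least $1-3\delta$,
\[
  R_n\le\Delta\tau+255\,\beta_{n-1}^\delta\Gamma_\delta\sqrt{\nu_\star nd\,\ell_n}
  +\tfrac52\,\nu_\star\rloc\bigl(n\wedge400\log(1/\delta)\bigr).
\]
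\end{theorem}

\begin{remark}[Recovering the original statement]
The main theorem of \citet{perneczky2026variance} has the same tuning, since their factor $4(1\vee\gamma\Gamma_\delta)^2$ equals $64\Gamma_\delta^2$. It asserts that $\tau\le\frac{4d}{\epsloc}\log(1+\frac{4d}{\epsloc\lambda})+1$ and that, with probability at least $1-4\delta$,
\[
  R_n\le\Delta\tau+300\,\beta_{n-1}^\delta\Gamma_\delta\sqrt{\nu_\star nd\,\ell_n}
  +80\,\nu_\star\Bigl(\frac{\beta_{n-1}^\delta}{\sqrt\lambda}+\rloc\Bigr)\sqrt{n\log(1/\delta)}.
\]
Both claims follow from Theorem~\ref{thm:main}: as $x\wedge y\le\sqrt{xy}$ for $x,y\ge0$, the last term of our bound is at most $50\,\nu_\star\rloc\sqrt{n\log(1/\delta)}$.
\end{remark}

\begin{remark}[Scope of the argument]
The comparison of two rounds uses that the arm set does not change over time, which is part of the setting above. We keep the warm-up, and do not address the question, raised by \citet{perneczky2026variance}, of whether it can be removed.
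\end{remark}

\section{Proof of main result}

The bound on $\tau$ is proved in Appendix~\ref{app:warmup}. If $\tau=n$, then $R_n\le\Delta\tau$, so assume that $\tau<n$. Abbreviate $\beta=\beta_{n-1}^\delta$, $\Gamma=\Gamma_\delta$, $r=\rloc$ and $\rho=5\beta\Gamma$. For $\tau<t\le n$, the \emph{gap} and the \emph{width} of round $t$ are
\[
  g_t=\ip{x_\star-X_t}{\theta_\star}\qquad\text{and}\qquad w_t=\norm{X_t}_{G_{t-1}^{-1}},
\]
and such a round is \emph{optimistic} if $\ip{X_t}{\theta_t}\ge u_\star$.

Let $\Eloc=\cE^\star\cap\{\max_{\tau<t\le n}\norm{\eta_t}_2\le\Gamma\}$. The chi-squared tail bound of \citet[Lemma~1]{laurent2000adaptive} states that $\Prob\{\norm{\eta_t}_2^2\ge d+2\sqrt{dx}+2x\}\le e^{-x}$ for $x>0$. At $x=\log(n/\delta)$ the threshold is at most $\Gamma^2$, so a union bound gives $\Prob(\Eloc)\ge1-2\delta$.

The first lemma says that after the warm-up the problem is, up to constants, a linear bandit with slope and variance $\nu_\star$. Its proof, in Appendix~\ref{app:warmup}, rests on Cauchy--Schwarz and~\eqref{eq:sc}.

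\begin{lemma}[Warm-up guarantee]\label{lem:warmup}
On $\Eloc$, for all $\tau<t\le n$,
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item $\norm{\hat\theta_{t-1}-\theta_\star}_{G_{t-1}}\le\frac43\beta_{t-1}^\delta$ and $\norm{\theta_t-\theta_\star}_{G_{t-1}}\le\rho$;
\item $g_t\le\frac54r$ and $\mu(u_\star)-\mu(u_\star-g_t)\le2\nu_\star g_t$;
\item $\tilde\nu_t\ge\nu_\star/4$ and $\tilde\nu_tw_t^2\le1$.
\end{enumerate}
\end{lemma}

Widths are summed with the following standard inequality \citep[Lemma~11]{abbasi2011improved}.

\begin{lemma}[Elliptical potential]\label{lem:potential}
Let $a_1,\dots,a_k\in\R^d$ satisfy $\norm{a_j}_2^2\le c$, and let $A_j=\lambda I+\sum_{i\le j}a_ia_i\tran$. Then
\[
  \sum_{j=1}^k\bigl(1\wedge\norm{a_j}_{A_{j-1}^{-1}}^2\bigr)\le2d\log\Bigl(1+\frac{kc}{\lambda d}\Bigr).
\]
\end{lemma}

\begin{proof}
We have $1\wedge z\le2\log(1+z)$ for $z\ge0$, and $1+\norm{a_j}_{A_{j-1}^{-1}}^2=\det A_j/\det A_{j-1}$. The sum is therefore at most $2\log(\det A_k/\lambda^d)$, and $\det A_k\le(\tr A_k/d)^d\le(\lambda+kc/d)^d$.
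\end{proof}

The only other probabilistic step is to count the optimistic rounds. This is done in Appendix~\ref{app:optimism}, by comparison with independent coin tosses.

\begin{proposition}[Optimism]\label{prop:optimism}
Let $m_0=\lceil360\log(1/\delta)\rceil$. There is an event $\Eopt$ of probability at least $1-\delta$ such that, on $\Eloc\cap\Eopt$, for every $m_0<m\le n-\tau$, at least $m/4$ of the rounds $\tau+1,\dots,\tau+m$ are optimistic.
\end{proposition}

We come to the main step, which is deterministic.

\begin{lemma}[Charging]\label{lem:charging}
On $\Eloc\cap\Eopt$,
\[
  \sum_{\tau+m_0<t\le n}g_t\le9\rho\sum_{\tau<t\le n}w_t.
\]
\end{lemma}

\begin{proof}
Let $\tau<s\le t\le n$, with $s$ optimistic. Since $G_{s-1}\preceq G_{t-1}$, Lemma~\ref{lem:warmup}(i) gives $\norm{\theta_s-\theta_t}_{G_{s-1}}\le2\rho$. Hence
\begin{align*}
  u_\star\le\ip{X_s}{\theta_s}
  &\le\ip{X_s}{\theta_t}+2\rho w_s &&\text{(Cauchy--Schwarz)}\\
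  &\le\ip{X_t}{\theta_t}+2\rho w_s &&\text{(choice of $X_t$)}\\
  &\le\ip{X_t}{\theta_\star}+\rho w_t+2\rho w_s &&\text{(Cauchy--Schwarz)},
\end{align*}
that is, $g_t\le\rho w_t+2\rho w_s$.

For $t=\tau+m$ with $m>m_0$, take $s$ to be the $\lceil m/4\rceil$th optimistic round. By Proposition~\ref{prop:optimism}, this round exists and $s\le t$. Each $s$ is taken for at most four values of $t$, so summing over $t$ gives the claim, with $9=1+2\cdot4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\Eloc\cap\Eopt$, which has probability at least $1-3\delta$. Apply Lemma~\ref{lem:potential} with $c=L$, taking $a_t=X_t/\sqrt\kappa$ for $t\le\tau$ and $a_t=\sqrt{\tilde\nu_t}X_t$ for $t>\tau$, so that $A_t=G_t$ for $t\ge\tau$. Together with Lemma~\ref{lem:warmup}(iii), this gives
\[
  \sum_{\tau<t\le n}w_t^2\le\frac4{\nu_\star}\sum_{\tau<t\le n}\bigl(1\wedge\tilde\nu_tw_t^2\bigr)\le\frac{8d\,\ell_n}{\nu_\star}.
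\]
By Lemma~\ref{lem:warmup}(ii), Lemma~\ref{lem:charging} and Cauchy--Schwarz,
\[
  R_n-\Delta\tau\le2\nu_\star\sum_{\tau<t\le n}g_t
  \le\tfrac52\,\nu_\star r\,(n\wedge m_0)+18\nu_\star\rho\sqrt{\frac{8nd\,\ell_n}{\nu_\star}}.
\]
The regret bound follows because $\rho=5\beta\Gamma$, $90\sqrt8<255$ and $m_0\le400\log(1/\delta)$.
\end{proof}

\appendix

\section{Optimism}\label{app:optimism}

Hoeffding's inequality states that a sum $K$ of $m$ independent $[0,1]$-valued random variables satisfies $\Prob\{K\le\E K-a\}\le e^{-2a^2/m}$ for every $a>0$ \citep{hoeffding1963probability}.

\begin{proof}[Proof of Proposition~\ref{prop:optimism}]
For $t>\tau$, let $v_t$ be the unit vector in the direction of $G_{t-1}^{-1/2}x_\star$, or any fixed unit vector if $x_\star=0$. Put $Z_t=\ip{v_t}{\eta_t}$. On $\Eloc$, the choice of $X_t$ and Lemma~\ref{lem:warmup}(i) give
\[
  \ip{X_t}{\theta_t}-u_\star
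  \ge\ip{x_\star}{\theta_t-\hat\theta_{t-1}}+\ip{x_\star}{\hat\theta_{t-1}-\theta_\star}
  \ge\beta_{t-1}^\delta\norm{x_\star}_{G_{t-1}^{-1}}\bigl(4Z_t-\tfrac43\bigr).
\]
On that event, therefore, round $t$ is optimistic whenever $Z_t\ge1/3$.

We count the rounds with $Z_t\ge1/3$ without conditioning on $\Eloc$. Let $\cA_t$ be the $\sigma$-algebra generated by $\cF_t$ and $\eta_{\tau+1},\dots,\eta_t$. The vector $v_t$ is $\cA_{t-1}$-measurable and $\eta_t$ is independent of $\cA_{t-1}$, so $Z_t$ is standard normal given $\cA_{t-1}$. As $Z_t$ is also $\cA_t$-measurable, $Z_{\tau+1},\dots,Z_n$ are independent. The standard normal density is below $1/2$, so $\Prob\{Z_t\ge1/3\}\ge1/2-1/6=1/3$.

Let $K_m$ be the number of $t\in\{\tau+1,\dots,\tau+m\}$ with $Z_t\ge1/3$, and let $\Eopt$ be the event that $K_m\ge m/4$ for all $m_0<m\le n-\tau$. By Hoeffding's inequality with $a=m/12$ and a union bound,
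\[
  1-\Prob(\Eopt)\le\sum_{m>m_0}e^{-m/72}\le72e^{-m_0/72}\le72\delta^5\le\delta.\qedhere
\]
\end{proof}

\section{Warm-up and localisation}\label{app:warmup}

The length of the warm-up is bounded by the usual potential argument \citetext{\citealp[Exercise~19.3]{lattimore2020bandit}; \citealp[Appendix~B]{janz2024evill}}.

\begin{proof}[Proof of the bound on $\tau$ in Theorem~\ref{thm:main}]
Write $\epsilon=\epsloc\le1$ and $y=\tau\epsilon/(4d)$. Every warm-up round has $\norm{X_t}_{V_{t-1}^{-1}}^2>\epsilon$, so Lemma~\ref{lem:potential} with $c=1$ gives $\tau\epsilon\le2d\log(1+\tau/(\lambda d))$. Thus
\[
  2y\le\log\Bigl(1+\frac{4y}{\epsilon\lambda}\Bigr)\le y+\log\Bigl(1+\frac4{\epsilon\lambda}\Bigr),
\]
where the second step uses $1+yz\le e^y(1+z)$ for $y,z\ge0$. Subtracting $y$ gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warmup}]
Since $\tau<n$, every $x\in\cX$ has $\norm{x}_{V_\tau^{-1}}^2\le\epsloc$. For $t>\tau$, both $G_{t-1}$ and $H_{t-1}^\star$ dominate $G_\tau$, because $\nu\ge1/\kappa$ on $[-B,B]$. Also $G_\tau\succeq V_\tau/\kappa$. Hence, for all $x\in\cX$,
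\begin{equation}\label{eq:small}
  \norm{x}_{G_{t-1}^{-1}}\vee\norm{x}_{(H_{t-1}^\star)^{-1}}
  \le\sqrt{\kappa\epsloc}\le\frac1{\sqrt L}\wedge\frac{r}{8\beta\Gamma}.
\end{equation}
Now work on $\Eloc$, and note that $\Gamma\ge2$ and $Mr\le1$. By \eqref{eq:small} and the definition of $\cE^\star$, we have $|\ip{X_t}{\hat\theta_{t-1}-\theta_\star}|\le r/8<B-b$. So $\ip{X_t}{\hat\theta_{t-1}}\in[-B,B]$, and \eqref{eq:sc} gives
\begin{equation}\label{eq:weights}
  e^{-1/8}\le\frac{\tilde\nu_t}{\nu(\ip{X_t}{\theta_\star})}\le e^{1/8}\qquad\text{for all }\tau<t\le n.
\end{equation}

(i) From \eqref{eq:weights} and $G_\tau\preceq H_\tau^\star$ we get $G_{t-1}\preceq e^{1/8}H_{t-1}^\star$. This proves the first claim, as $e^{1/16}<4/3$. The second follows by the triangle inequality:
\[
  \norm{\theta_t-\theta_\star}_{G_{t-1}}\le4\beta\norm{\eta_t}_2+\tfrac43\beta\le5\beta\Gamma.
\]

(ii) By the choice of $X_t$, part (i) and \eqref{eq:small},
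\[
  g_t\le\ip{x_\star-X_t}{\theta_\star-\theta_t}\le2\rho\cdot\frac{r}{8\beta\Gamma}=\tfrac54r.
\]
In particular $Mg_t\le5/4$. Using \eqref{eq:sc} and $e^{5/4}<7/2$,
\[
  \mu(u_\star)-\mu(u_\star-g_t)=g_t\int_0^1\nu(u_\star-zg_t)\,\dif z
  \le\nu_\star g_t\int_0^1e^{5z/4}\,\dif z\le2\nu_\star g_t.
\]

(iii) By \eqref{eq:weights} and \eqref{eq:sc}, $\tilde\nu_t\ge e^{-1/8-5/4}\nu_\star\ge\nu_\star/4$. Finally, $\tilde\nu_t\le L$ by definition and $w_t^2\le1/L$ by \eqref{eq:small}.
\end{proof}

\end{document}
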